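# CALMNESS UNDER SUBSMOOTHNESS AND MULTIPLIER BOUNDS IN MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that an L-subsmooth multifunction is calm if the unit normals to its solution set have uniformly bounded multipliers. We weaken both hypotheses. In Banach spaces it suffices that they hold, at each small scale, at some normal close to the given one. For closed multifunctions from a Banach space into Euclidean $\mathbb R^n$, $n\ge2$, we measure sets of normals by $(n-1)$-dimensional Hausdorff measure. If the normals at which subsmoothness fails have upper density less than $1$, the calmness modulus is the essential upper limit of the least multiplier norm. The constant $1$ is sharp. If subsmoothness holds with Hölder order $\alpha\in(0,1]$ and the least multiplier norm is only in weak $L^p$, $p>(n-1)/\alpha$, then the multifunction is Hölder calm of order $1-\frac{n-1}{(1+\alpha)p}$. For convex graphs every $p>0$ is allowed, and the order is $\frac{2p}{2p+n-1}$. The threshold for $p$ and both orders are optimal.

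**Key words.** calmness, subsmoothness, normal bundle, Lagrange multiplier, Hölder error bound

**AMS subject classifications.** 90C31, 49J52, 49J53, 28A75

## 1. Introduction.

Subsmoothness, introduced by Aussel, Daniilidis, and Thibault [1], is a first order substitute for convexity. Zheng and Ng [16] adapted it to multifunctions under the name L-subsmoothness and used it to pass from multiplier rules to distance estimates.

Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces, and let $\bar x\in S:=M(\bar y)$. The calmness modulus $\eta(M;\bar y,\bar x)$ is the infimum of all $\eta>0$ such that
$$d(x,S)\le\eta\|y-\bar y\|\quad\text{for all }(y,x)\in\operatorname{Gr}(M)\text{ near }(\bar y,\bar x).\tag{1.1}$$
One calls $M$ calm at $(\bar y,\bar x)$ if this modulus is finite. It is Hölder calm of order $q$ if (1.1) holds, for some $\eta$, with $\|y-\bar y\|^q$ on the right.

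For $u\in S$ and a unit vector $u^*\in X^*$, the least multiplier norm is
$$\lambda(u,u^*):=\inf\{\|y^*\|:\ (u^*,-y^*)\in N_c(\operatorname{Gr}(M^{-1}),(u,\bar y))\},$$
where $N_c$ is the Clarke normal cone and $\inf\emptyset=+\infty$. Theorem 4.4 of [16] gives $\eta(M;\bar y,\bar x)\le\eta$ when $M$ is L-subsmooth at $(\bar y,\bar x)$ and $\lambda\le\eta$ on all unit Clarke normals to $S$ near $\bar x$. In Asplund spaces Fréchet normals suffice [16, Theorem 4.8].

Huang, He, and Wei [5] extended this criterion to generalized equations with a subsmooth constraint set. Wei, Théra, and Yao gave primal criteria based on the Shapiro contact property [13] and related the necessary conditions to the Asplund property [14]. Other results use derivatives outside the solution set. Among them are Kruger's criteria for Hölder subregularity [8] and the modulus formula of Li, Meng, and Yang [9]; see also [2] for convex systems. The sufficient conditions at solution points known to us retain two uniformity requirements: regularity at every nearby solution, and one bound for all multipliers.

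This paper relaxes both requirements. Theorem 4.2 lets them be checked at a nearby normal that depends on the scale. It holds in all Banach spaces and strictly extends [16, Theorem 4.4]. The two principal results concern Euclidean $X=\mathbb R^n$, $n\ge2$, and any Banach space $Y$. Theorem 4.4 proves
$$\eta(M;\bar y,\bar x)=\operatorname*{ess\,lim\,sup}_{u\to\bar x}\lambda(u,v)$$
whenever the normals violating subsmoothness have upper density less than $1$. This allows solution sets that are not subsmooth. Theorem 4.5 treats unbounded multipliers. It turns tail bounds for $\lambda$ and for a pointwise subsmoothness constant into Hölder calmness of optimal order. We do not prove infinite-dimensional versions of these two theorems. Section 3 contains the geometric lemmas, and section 5 deals with semi-infinite inequality systems.

Several ideas come from elsewhere. We use the normal bundle of a closed set as in [6]. We estimate it by sliding paraboloids, the device behind the Alexandrov–Bakelman–Pucci estimate in Savin's form [11]. Passing from integral bounds to geometric control scale by scale is familiar from curvature energies [7]. In the convex case, our exponent is related to Dudley's approximation of convex bodies [4] and to Vitale's comparison of $L_p$ and Hausdorff metrics [12].

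## 2. Preliminaries.

Throughout, $M$, $\bar y$, $\bar x$, and $S$ are as above, and $\hat N$ is the Fréchet normal cone. We need two known results. Part (i) below is from [15] (see [16, Lemma 2.1]), and part (ii) is [16, Theorem 4.2].

**LEMMA 2.1.** (i) *If $x\notin S$ and $\sigma\in(0,1)$, there are $u\in S$ and a unit $u^*\in N_c(S,u)$ with*
$$(1-\sigma)\|x-u\|<\min\{d(x,S),\langle u^*,x-u\rangle\}.$$
*If $X$ is Asplund, one can take $u^*\in\hat N(S,u)$.*

(ii) *If* (1.1) *holds, then $\lambda(u,u^*)\le\eta$ for all $u\in S$ near $\bar x$ and all unit $u^*\in\hat N(S,u)$.*

If $f$ is Lipschitz near $u$, then
$$N_c(\operatorname{epi}f,(u,f(u)))=\{t(\xi,-1):t\ge0,\ \xi\in\partial_cf(u)\};\tag{2.1}$$
see [3]. Suppose that $f$ is the maximum of a compactly indexed family of $C^1$ functions on $\mathbb R^n$, with jointly continuous values and gradients. Then $\partial_cf(u)$ is the convex hull of the active gradients [10, Theorem 10.31].

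In $\mathbb R^n$ we always assume $n\ge2$ and use the Euclidean norm $|\cdot|$. We put $m:=n-1$ and write $x=(x',x_n)$. The volume of the unit ball of $\mathbb R^m$ is $b_m$. The *normal bundle* of a closed set $A$ is
$$\operatorname{nor}A:=\{(u,v):\ u\in A,\ |v|=1,\ d(u+tv,A)=t\text{ for some }t>0\}.$$
If $u$ locally minimizes a $C^2$ function $\phi$ on $A$ and $\nabla\phi(u)\ne0$, Taylor's formula gives $(u,-\nabla\phi(u)/|\nabla\phi(u)|)\in\operatorname{nor}A$.

For $R>0$ and $E\subset\mathbb R^n\times\mathbb R^n$, let
$$\mu_R(E):=\mathcal H^m(\{(u,Rv):(u,v)\in E\}),\qquad \mu:=\mu_1 .$$
Here $\mathcal H^m$ is Hausdorff outer measure, so no measurability assumptions are needed. The measures $\mu_R$ are nondecreasing in $R$ and have the same null sets. An $L$-Lipschitz map multiplies $\mathcal H^m$ by at most $L^m$. Finally, the map $g(v):=v'/v_n$ is $3$-Lipschitz on the unit vectors with $|v-e_n|\le1/2$.

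## 3. Subsmoothness in measure.

For $u\in S$ and $r>0$, define
$$\omega(u,r):=\frac1r\sup\big(\langle u^*,x-u\rangle-\langle y^*,y-\bar y\rangle\big).$$
The supremum is over all $(u^*,-y^*)\in N_c(\operatorname{Gr}(M^{-1}),(u,\bar y))$ with $\|u^*\|,\|y^*\|\le1$ and all $(y,x)\in\operatorname{Gr}(M)$ with $\|x-u\|,\|y-\bar y\|\le r$. L-subsmoothness at $(\bar y,\bar x)$, as defined in [16], says that $\omega(u,r)\to0$ as $u\to\bar x$ in $S$ and $r\downarrow0$. If $\operatorname{Gr}(M)$ is convex, then $\omega=0$.

A pair $(u,u^*)$ with $u\in S$ and $\|u^*\|=1$ is called *$\kappa$-flat at scale $r$* if $\langle u^*,a-u\rangle\le\kappa r$ for all $a\in S$ with $\|a-u\|\le r$. Every such pair is $1$-flat.

**LEMMA 3.1.** *Let $u\in S$ and $\|u^*\|=1$.*

(i) *Suppose that $\lambda:=\lambda(u,u^*)<\infty$. If $x\in M(y)$ and $\|x-u\|,\|y-\bar y\|\le r$, then*
$$\langle u^*,x-u\rangle\le\lambda\|y-\bar y\|+(1+\lambda)\omega(u,r)r.\tag{3.1}$$
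*In particular, $(u,u^*)$ is $(1+\lambda)\omega(u,r)$-flat at scale $r$.*

(ii) *Suppose that $(u,u^*)$ is $\kappa$-flat at scale $r$, $\tilde u\in S$, and $\|\tilde u-u\|\le r$. Then, for all $x\in X$ and $\tilde u^*\in X^*$,*
$$\langle\tilde u^*,x-\tilde u\rangle\ge\langle u^*,x-u\rangle-\kappa r-\|\tilde u^*-u^*\|\,\|x-\tilde u\|.\tag{3.2}$$

(iii) *Suppose that $X=\mathbb R^n$ and that $u$ is a nearest point of $S$ to $x$, with $d:=|x-u|>0$. Then $(u,(x-u)/d)$ is $\frac r{2d}$-flat at every scale $r$.*

*Proof.* For (i), apply the definition of $\omega$ to $(u^*,-y^*)/(1+\|y^*\|)$, where $y^*$ is a multiplier for $u^*$, and let $\|y^*\|\to\lambda$. Part (ii) follows by writing $\tilde u^*=u^*+(\tilde u^*-u^*)$. For (iii), expand $|x-a|^2\ge d^2$ for $a\in S$. ∎

In the rest of this section $X=\mathbb R^n$.

**DEFINITION 3.2.** *The upper density of nonsubsmooth normals is*
$$\Theta(M;\bar y,\bar x):=\sup_{\varepsilon>0}\ \limsup_{(a,r)\to(\bar x,0^+)}\frac{\mu_{r/\varepsilon}\big(\{(u,v)\in\operatorname{nor}S:\ |u-a|<r,\ \omega(u,2r)>\varepsilon\}\big)}{b_mr^m}.$$

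For an L-subsmooth $M$ the sets in the numerator are eventually empty, so $\Theta=0$. The converse fails.

*Example* 3.3. Let $n\ge3$ and $\ell(t):=\log\log(e+1/t)$. Put $\phi(x'):=x_1\sin\ell(|x'|)$, with $\phi(0)=0$, and
$$M(y):=\{x:\ |x_n-\phi(x')|\le y\},\qquad(\bar y,\bar x)=(0,0).$$
As $t=|x'|\to0$, we have $\nabla\phi(x')=\sin\ell(t)\,e_1+o(1)$ and $|\nabla^2\phi(x')|=O(1/(t\log(1/t)))$. The contingent cone of $S$ at $0$ contains two different hyperplanes, so no point of $\operatorname{nor}S$ lies over $0$. At the other points, (2.1) gives $\lambda=(1+|\nabla\phi(u')|^2)^{-1/2}$ and
$$\omega(u,2r)\le\frac1{2r}\sup_{|x'-u'|\le2r}|\phi(x')-\phi(u')-\langle\nabla\phi(u'),x'-u'\rangle|.$$

Fix $\tau\in(0,1)$. The right side tends to $0$ as $(u,r)\to(0,0)$ with $|u'|\ge\tau r$. For $|u'|\ge4r$ this follows from the Hessian bound. For $|u'|\le4r$, note that $\phi(rz)/r-z_1\sin\ell(r)$ tends to $0$ uniformly on $|z|\le6$, and so does its gradient on $\tau\le|z|\le6$.

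Thus the numerator in Definition 3.2 is eventually at most
$$C\int_{|x'|<\tau r}\big(1+(r/\varepsilon)^m|\nabla^2\phi|^m\big)\,dx'=Cb_m\tau^mr^m+o(r^m),$$
because $|\nabla^2\phi|^m$ is integrable near $0$ for $m\ge2$. Since $\tau$ is arbitrary, $\Theta=0$.

Now choose $t_k\to0$ with $\sin\ell(t_k)=0$, and $u_k\in S$ with $|u_k|=o(t_k)$ and $\sin\ell(|u_k'|)=1$. Then $t_ke_1\in S$, while there are normals at $u_k$ tending to $(e_1-e_n)/\sqrt2$. Hence $S$ is not subsmooth at $0$, and by (3.1) $M$ is not L-subsmooth.

The next two lemmas show that one flat pair forces many nearly parallel normals. They hold for every closed set $S\subset\mathbb R^n$. Write
$$E(u,v;r,\gamma):=\{(a,\nu)\in\operatorname{nor}S:\ |a-u|<r,\ |\nu-v|\le\gamma\}.$$

**LEMMA 3.4.** *If $(u,v)$ is $\kappa$-flat at scale $r$ and $r\le\kappa\le1/32$, then*
$$\mu(E(u,v;r,11\kappa))\ge b_m(r/16)^m.$$

*Proof.* We may assume $u=0$ and $v=e_n$. Put $R:=r/(32\kappa)\le1/32$. For $w\in\mathbb R^m$ with $|w|\le r/8$, let $a$ minimize $\frac12|a'-w|^2-Ra_n$ over $\{a\in S:|a|\le r\}$.

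Comparison with $0$ bounds the minimum by $r^2/128$, and flatness gives $Ra_n\le r^2/32$. Therefore $|a'-w|\le r/3$ and $|a_n|\le\kappa r$, so $|a|<r$. Let $\nu$ be the unit vector in the direction $(w-a',R)$. Then
$$(a,\nu)\in\operatorname{nor}S,\qquad|\nu-e_n|\le|w-a'|/R\le11\kappa,\qquad w=a'+Rg(\nu).$$
So the image of $E(0,e_n;r,11\kappa)$ under the $2$-Lipschitz map $(a,\nu)\mapsto a'+Rg(\nu)$ contains a ball of radius $r/8$. ∎

**LEMMA 3.5.** *For each $\gamma\in(0,1/2]$ there is $\kappa\in(0,1]$, depending only on $n$ and $\gamma$, such that every pair $(u,v)$ that is $\kappa$-flat at a scale $r$ satisfies*
$$\mu_{r/\kappa}(E(u,v;r,\gamma))\ge(1-\gamma)b_mr^m.$$

*Proof.* The assertion is invariant under similarities, so take $u=0$, $v=e_n$, and $r=1$. Suppose that it fails for $\kappa=1/k$ and a closed set $S_k$, for every $k$. The corresponding sets $E_k$ satisfy
$$\mu_k(E_k)<(1-\gamma)b_m.\tag{3.3}$$
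Along a subsequence, $C_k:=\{a\in S_k:|a|\le1\}$ converges in the Hausdorff metric to a compact set $C$ with $0\in C\subset\{a_n\le0\}$.

For $w\in\mathbb R^m$ put
$$h_k(w):=\min_{a\in C_k}\big(\tfrac12|a'-w|^2-a_n\big),$$
and define $h$ in the same way from $C$. Then $h_k\to h$ locally uniformly and $h\ge0$. Moreover, $h(w)=0$ exactly when $(w,0)\in C$. Any minimizer $a$ for $h_k(w)$ satisfies
$$\tfrac12|a'-w|^2\le h_k(w)+1/k,\qquad-h_k(w)\le a_n\le1/k.\tag{3.4}$$
If $|a|<1$ and $|a'-w|\le\gamma$, the unit vector $\nu$ in the direction $(w-a',1)$ satisfies
$$(a,\nu)\in E_k,\qquad w=a'+g(\nu).\tag{3.5}$$

Let $D$ be the open unit ball of $\mathbb R^m$, and let $Z:=\{w\in D:h(w)=0\}$. This set contains $0$ and is closed in $D$. We show that it is open.

Let $z\in Z$. Then $h(w)\le\frac12|w-z|^2$. By (3.4), there is an open ball $W\subset D$ centered at $z$ such that (3.5) holds for all large $k$, all $w\in W$, and all minimizers $a$. Suppose that $h(z+t_1b)>0$ at a point of $W$, where $|b|=1$ and $t_1>0$. Put $c:=h(z+t_1b)/(3t_1)\in(0,t_1)$. For $\xi\in[c,2c]$, the function $t\mapsto h(z+tb)-\xi t$ is nonnegative at $0$ and at $t_1$, and is at most $-c^2/2$ at $t=c$.

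Hence there is $\tau>0$ such that the following holds for all large $k$, all $\xi\in[c,2c]$, and all $\zeta\in b^\perp\subset\mathbb R^m$ with $|\zeta|\le\tau$. The segment $z+\zeta+[0,t_1]b$ lies in $W$, and
$$t\mapsto h_k(z+\zeta+tb)-\xi t$$
attains its minimum on $[0,t_1]$ at an interior point $t_*$.

Let $w:=z+\zeta+t_*b$, and take $(a,\nu)$ as in (3.5). The smooth function $t\mapsto\frac12|z+\zeta+tb-a'|^2-a_n-\xi t$ lies above the preceding function and agrees with it at $t_*$. Its derivative therefore vanishes there, which gives $\langle g(\nu),b\rangle=\xi$. With $\pi$ the orthogonal projection onto $b^\perp$, it follows that the image of $E_k$ under
$$(a,\nu)\mapsto\big(\pi(a'+g(\nu)-z),\ k\langle g(\nu),b\rangle\big)$$
contains $\{\zeta\in b^\perp:|\zeta|\le\tau\}\times[kc,2kc]$. This map is $7$-Lipschitz as a function of $(a,k\nu)$. Thus $\mu_k(E_k)\to\infty$, contrary to (3.3). So $W\subset Z$.

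By connectedness, $h=0$ on $D$. Fix $\varrho\in(0,1)$. By (3.4), relation (3.5) holds for all $|w|\le\varrho$ when $k$ is large. The map $(a,\nu)\mapsto a'+g(\nu)$ is $(1+3/k)$-Lipschitz in $(a,k\nu)$. Hence $\liminf\mu_k(E_k)\ge b_m\varrho^m$, which contradicts (3.3) for $\varrho$ near $1$. ∎

## 4. Calmness and Hölder calmness.

The proof in [16] uses a single normal, at an approximate projection of $x$. Under our hypotheses that normal may be exceptional. We therefore replace it repeatedly, at increasing scales, and control the loss by (3.2).

### 4.1. Bounded multipliers.

Let $\mathcal N$ be one of the following sets:

- (a) the pairs $(u,u^*)$ with $u\in S$, $u^*\in N_c(S,u)$, and $\|u^*\|=1$;
- (b) the same with $\hat N$ in place of $N_c$, when $X$ is Asplund;
- (c) $\operatorname{nor}S$, when $X=\mathbb R^n$.

Fix $\eta\ge0$ and $K>2$. We call $(\tilde u,\tilde u^*)\in\mathcal N$ a *$(\gamma,\varepsilon)$-successor* of $(u,u^*)$ at scale $r$ if
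$$\|\tilde u-u\|\le r,\qquad\|\tilde u^*-u^*\|\le\gamma,\qquad\lambda(\tilde u,\tilde u^*)\le\eta,\qquad\omega(\tilde u,Kr)\le\varepsilon .$$

**LEMMA 4.1.** *Let $\kappa:(0,1)\to(0,1]$ be a function, with $\kappa\equiv1$ in cases* (a) *and* (b)*. Suppose that for all $\gamma,\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Every $(u,u^*)\in\mathcal N$ with $\|u-\bar x\|<\delta$ that is $\kappa(\gamma)$-flat at a scale $r<\delta$ has a $(\gamma,\varepsilon)$-successor at that scale. Then $\eta(M;\bar y,\bar x)\le\eta$.*

*Proof.* Fix $\sigma\in(0,1/8)$ and put $\tau:=\min\{\sigma,\kappa(\sigma)\}$. Choose $N\in\mathbb N$ with
$$L:=\tau K^N\ge\max\Big\{\frac1\sigma,\ \frac{2(K-1)}{K-2}\Big\}.$$
Set $\gamma:=\sigma/(NL)$ and $\varepsilon:=\min\{\gamma,\kappa(\gamma)\}/(1+\eta)$.

Let $x\in M(y)\setminus S$, and put $d:=d(x,S)$ and $r_j:=\tau K^jd$. If $\|y-\bar y\|>Ld$, then $d\le\sigma\|y-\bar y\|$. So assume $\|y-\bar y\|\le Ld=r_N$.

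By Lemma 2.1(i), or Lemma 3.1(iii) in case (c), there is a pair $(u_0,u_0^*)\in\mathcal N$ that is $\kappa(\sigma)$-flat at scale $r_0$ and satisfies
$$\|x-u_0\|\le2d,\qquad\langle u_0^*,x-u_0\rangle\ge(1-\sigma)d.$$
Let $(u_1,u_1^*)$ be a $(\sigma,\varepsilon)$-successor of this pair at scale $r_0$. For $1\le j<N$, let $(u_{j+1},u_{j+1}^*)$ be a $(\gamma,\varepsilon)$-successor of $(u_j,u_j^*)$ at scale $r_j$.

These choices are possible when $x$ is close to $\bar x$. Indeed, for $j\ge1$ the pair $(u_j,u_j^*)$ is $\min\{\gamma,\kappa(\gamma)\}$-flat at scale $r_j$, by Lemma 3.1(i). Also,
$$\|x-u_j\|\le2d+\frac{r_N}{K-1}\le r_N\le L\|x-\bar x\|.$$

By (3.2), the first step lowers $\langle u_j^*,x-u_j\rangle$ by at most $r_0+\sigma(2d+r_0)\le4\sigma d$. Each later step lowers it by at most $2\gamma r_N=2\sigma d/N$. Applying (3.1) at scale $r_N$, we obtain
$$(1-7\sigma)d\le\langle u_N^*,x-u_N\rangle\le\eta\|y-\bar y\|+\sigma d.$$
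Thus $\eta(M;\bar y,\bar x)\le\max\{\sigma,\eta/(1-8\sigma)\}$. Let $\sigma\downarrow0$. ∎

Cases (a) and (b) give the following theorem at once.

**THEOREM 4.2.** *Let $X,Y$ be Banach spaces, let $\eta\ge0$ and $K>2$, and let $\mathcal N$ be as in* (a) *or* (b)*. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that every $(u,u^*)\in\mathcal N$ with $\|u-\bar x\|<\delta$ has an $(\varepsilon,\varepsilon)$-successor at every scale $r<\delta$. Then $\eta(M;\bar y,\bar x)\le\eta$.*

If $M$ is L-subsmooth and $\lambda\le\eta$ on $\mathcal N$ near $\bar x$, each pair is its own successor. This is the situation of [16, Theorems 4.4 and 4.8]. The weakly L-subsmooth versions are recovered by using the Mordukhovich cone to the graph in the definitions of $\lambda$ and $\omega$; the proof is unchanged.

*Example* 4.3. Let $\dim X\ge2$ and $\|x^*\|=1$. Put $b(x):=2+\sin\ell(\|x\|)$, with $\ell$ as in Example 3.3 and $b(0):=2$. Let
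$$M(y):=\{x:b(x)\langle x^*,x\rangle\le y\},\qquad(\bar y,\bar x)=(0,0).$$
The unit normals are the pairs $(u,x^*)$ with $u\in\ker x^*$. For $u\ne0$ the defining function is strictly differentiable at $u$, so $\lambda=1/b(u)\le1$ and
$$\omega(u,3r)\le\sup_{\|x-u\|\le3r}|b(u)-b(x)|\min\{1,\|x\|/(3r)\}.$$
Since $t\ell'(t)\to0$ as $t\downarrow0$, this bound tends to $0$ as $u\to0$ with $r\le\|u\|$. Every point of $\ker x^*$ is within distance $r$ of a point of $\ker x^*$ of norm at least $r$. Hence Theorem 4.2 applies with $K=3$ and $\eta=1$.

However, $M$ is not L-subsmooth. Take an arbitrarily small $x$ with $b(x)=1$ and $\langle x^*,x\rangle\ge\|x\|/2$. Then take $u\in\ker x^*$ with $b(u)=3$ and $\|u\|\le\|x\|$. The normal $(x^*,-1/3)$ shows that $\omega(u,2\|x\|)\ge1/6$.

In $\mathbb R^n$, Lemma 3.5 produces successors from a condition on measure alone.

**THEOREM 4.4.** *Let $Y$ be a Banach space and let $M:Y\rightrightarrows\mathbb R^n$ be closed. If $\Theta(M;\bar y,\bar x)<1$, then*
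$$\eta(M;\bar y,\bar x)=\inf\{\eta\ge0:\ \lambda(u,v)\le\eta\text{ for }\mu\text{-a.e. }(u,v)\in\operatorname{nor}S\text{ with }u\text{ near }\bar x\}.\tag{4.1}$$

*Proof.* The inequality $\ge$ follows from Lemma 2.1(ii), since $v\in\hat N(S,u)$ for $(u,v)\in\operatorname{nor}S$.

Conversely, let $\eta$ belong to the set in (4.1). Choose $\theta\in(\Theta,1)$, $K>2$, and $\gamma_0\in(0,1/2]$ with $\theta(K/2)^m<1-\gamma_0$. Let $\kappa=\kappa(\gamma)$ be given by Lemma 3.5 for $\min\{\gamma,\gamma_0\}$. We verify the hypothesis of Lemma 4.1, where we may assume $\varepsilon\le\kappa$.

Let $(u,v)$ be $\kappa$-flat at scale $r$. Then
$$\mu_{r/\kappa}(E(u,v;r,\gamma))\ge(1-\gamma_0)b_mr^m.$$
Put $r':=Kr/2>r$ and
$$F:=\{(a,\nu)\in\operatorname{nor}S:|a-u|<r',\ \omega(a,Kr)>\varepsilon\}.$$
When $u$ is near $\bar x$ and $r$ is small,
$$\mu_{r/\kappa}(F)\le\mu_{r'/\varepsilon}(F)\le\theta b_m(Kr/2)^m<(1-\gamma_0)b_mr^m.$$
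The normals near $\bar x$ with $\lambda>\eta$ form a null set. So $E(u,v;r,\gamma)\setminus F$ contains a pair with $\lambda\le\eta$, and this pair is the required successor. ∎

Example 4.7 below shows that (4.1) can fail when $\Theta=1$.

### 4.2. Unbounded multipliers.

Let $X=\mathbb R^n$. Fix a neighborhood $U$ of $\bar x$, a radius $\bar r>0$, and $\alpha\in(0,1]$. On $\operatorname{nor}S$ define
$$\rho(u,v):=(1+\lambda(u,v))\sup_{0<r\le\bar r}\frac{\omega(u,r)}{r^\alpha},$$
with $\rho=+\infty$ where $\lambda=+\infty$.

The *tail* of a function $\chi$ on $\operatorname{nor}S$ is $\mu(\{(u,v):u\in U,\ \chi(u,v)>t\})$, considered as $t\to\infty$. Functions in weak $L^p$ have tail $O(t^{-p})$, and those in $L^p$, $p<\infty$, have tail $o(t^{-p})$. For $p=\infty$, a tail $O(t^{-p})$ means that the tail vanishes for large $t$, and $m/p:=0$.

**THEOREM 4.5.** *Let $Y$ be a Banach space and let $M:Y\rightrightarrows\mathbb R^n$ be closed. Let $p\in(0,\infty]$ and $s\in[m/\alpha,\infty]$. Suppose that $\lambda$ has tail $O(t^{-p})$ and $\rho$ has tail $O(t^{-s})$. If $s=m/\alpha$, suppose that the latter tail is $o(t^{-s})$. Put*
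$$\beta:=\alpha-\frac ms,\qquad q:=\frac{1+\beta}{1+\beta+m/p}.$$
*Then there are $C,\delta>0$ such that*
$$d(x,S)^{1/q}\le C\|y-\bar y\|\quad\text{whenever }x\in M(y)\text{ and }|x-\bar x|<\delta.\tag{4.2}$$
*If $p<\infty$ and $\lambda$ has tail $o(t^{-p})$, then every $C>0$ is admissible for a suitable $\delta$.*

*Proof.* For constants $A_1,A_2>0$, let $G_r$ be the set of normals with
$$\lambda\le A_1r^{-m/p}\quad\text{and}\quad\rho\le A_2r^{-m/s}.$$
By the tail assumptions we can choose the constants so that, for all small $r$,
$$\mu\big(\{(u,v)\in\operatorname{nor}S:u\in U\}\setminus G_r\big)<b_m(r/32)^m.\tag{4.3}$$
A constant belonging to a little-$o$ tail may be any positive number. We take $A_2\ge1$ if $\beta>0$, and $A_2=2^{-20}$ if $\beta=0$. By Lemma 3.1(i), every pair in $G_r$ is $A_2r^\beta$-flat at scale $r$ when $r\le\bar r$.

Let $x\in M(y)\setminus S$ and $d:=d(x,S)$. Put
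$$\sigma:=2^{-8},\qquad r_j:=2^j\sigma d,\qquad\kappa_0:=\sigma,\qquad\kappa_j:=A_2r_j^\beta\quad(j\ge1).$$
Let $N$ be the largest integer with $A_2r_N^{1+\beta}\le\sigma d$. Then
$$\tfrac12(\sigma d/A_2)^{1/(1+\beta)}<r_N\le(\sigma d/A_2)^{1/(1+\beta)}.\tag{4.4}$$
For $x$ close to $\bar x$ we have
$$r_N\ge d,\qquad r_j\le\kappa_j\ \ (0\le j\le N),\qquad\sum_{j=0}^N\kappa_j\le2\sigma,\qquad\sum_{j=0}^{N-1}\kappa_jr_j\le2\sigma d.\tag{4.5}$$
If $\beta=0$, the first three relations follow from $N=20$. If $0<\beta\le1$, they follow from (4.4) and $\sum_{j=1}^N\kappa_j\le A_2r_N^\beta/(1-2^{-\beta})$. In both cases the last sum is at most $\sigma^2d+\kappa_Nr_N$.

Let $u_0$ be a nearest point of $S$ to $x$, and let $v_0:=(x-u_0)/d$. By Lemma 3.1(iii), this pair is $\kappa_0$-flat at scale $r_0$. Suppose that $j<N$ and that $(u_j,v_j)$ is $\kappa_j$-flat at scale $r_j$. Lemma 3.4 gives
$$\mu(E(u_j,v_j;r_j,11\kappa_j))\ge b_m(r_{j+1}/32)^m.$$
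By (4.3), this set contains a pair $(u_{j+1},v_{j+1})\in G_{r_{j+1}}$, which is $\kappa_{j+1}$-flat at scale $r_{j+1}$. All base points considered at this step are within $d+2r_j$ of $x$, so they lie in $U$ when $x$ is close to $\bar x$.

Summing (3.2) and using (4.5), we find
$$\langle v_N,x-u_N\rangle\ge d-\sum_{j=0}^{N-1}\big(\kappa_jr_j+11\kappa_j(d+2r_j)\big)\ge(1-68\sigma)d.$$
Suppose first that $\|y-\bar y\|\le2r_N$. Since $|x-u_N|\le2r_N$, and $2r_N\le\bar r$ for small $d$, inequality (3.1) yields
$$\langle v_N,x-u_N\rangle\le A_1r_N^{-m/p}\|y-\bar y\|+A_2r_N^{-m/s}(2r_N)^{1+\alpha}\le A_1r_N^{-m/p}\|y-\bar y\|+4\sigma d.$$
As $72\sigma<1/2$, it follows that $d\,r_N^{m/p}\le2A_1\|y-\bar y\|$. By (4.4),
$$d^{1/q}\le C'A_1\|y-\bar y\|,$$
where $C'$ does not depend on $A_1$.

If instead $\|y-\bar y\|>2r_N\ge d$, then $d^{1/q}\le d^{1/q-1}\|y-\bar y\|$. Here $1/q-1\ge0$, with strict inequality when $p<\infty$. These two estimates prove both assertions. ∎

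**COROLLARY 4.6.** *Let $M:Y\rightrightarrows\mathbb R^n$ be closed and let $0<p<\infty$.*

(i) *If $\operatorname{Gr}(M)$ is convex and $\lambda$ has tail $O(t^{-p})$, then $M$ is Hölder calm of order $\frac{2p}{2p+n-1}$.*

(ii) *Suppose that $\omega(u,r)\le cr^\alpha$ for some $c>0$, all $u\in U\cap\operatorname{bd}S$, and all $r\le\bar r$. If $\lambda$ has tail $O(t^{-p})$ with $p>m/\alpha$, then $M$ is Hölder calm of order $1-\frac{n-1}{(1+\alpha)p}$.*

(iii) *Suppose that $\omega$ is as in* (ii) *and that $\lambda$ has tail $o(t^{-m/\alpha})$. Then $M$ is Hölder calm of order $\frac1{1+\alpha}$. Moreover, for each $\varepsilon>0$,*
$$d(x,S)\le\big((1+\varepsilon)\lambda(u,v)+\varepsilon\big)\|y-\bar y\|\tag{4.6}$$
*for all $(y,x)\in\operatorname{Gr}(M)$ near $(\bar y,\bar x)$ with $x\notin S$. Here $u$ is any nearest point of $S$ to $x$, and $v=(x-u)/|x-u|$.*

*Proof.* In (i), $\rho=0$ almost everywhere over $U$, so Theorem 4.5 applies with $\alpha=1$ and $s=\infty$. In (ii) and (iii), $\rho\le c(1+\lambda)$, so it applies with $s=p$, where $p=m/\alpha$ in (iii).

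In case (iii), the last assertion of that theorem gives $d(x,S)^{1+\alpha}=o(\|y-\bar y\|)$. Thus $r:=\max\{d(x,S),\|y-\bar y\|\}$ satisfies $cr^{1+\alpha}\le\varepsilon\|y-\bar y\|$ near $(\bar y,\bar x)$. Now (4.6) follows from (3.1). ∎

Estimate (4.6) is the linear estimate of [16, Theorem 4.4] with the uniform bound replaced by the multiplier norm at the projection. It holds on a fixed neighborhood even when these norms are unbounded. We now show that the thresholds and orders cannot be improved.

*Example* 4.7. Let $p\in(0,\infty]$, $s\in[m/\alpha,\infty]$, and $H:=\{x_n=0\}$. For $a\in H$ with $0<|a|\le1$, put
$$f_a(x):=|a|^{m/p}\big(x_n-|a|^{-m/s}|x-a|^{1+\alpha}\big).$$
Let $\varphi(t):=e^{-1/t}$ for $t>0$ and $\varphi(t):=0$ otherwise. Define
$$f(x):=\max\{\varphi(x_n),\sup_af_a(x)\},\qquad M(y):=\{x:f(x)\le y\},\qquad(\bar y,\bar x)=(0,0).$$
Then $f$ is nonnegative and lower semicontinuous, $S=\{x_n\le0\}$, and $\operatorname{nor}S=H\times\{e_n\}$.

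Let $u\in H$ with $0<|u|<1$. Near $u$, the functions $f_a$ with $|a|<|u|/2$ are negative, so $f$ is a maximum over a compact family. Only $f_u$ and $\varphi$ are active at $u$, which gives $\partial_cf(u)=[0,|u|^{m/p}]e_n$. From (2.1) and $f\ge\max\{0,f_u\}$ we obtain
$$\lambda(u,e_n)=|u|^{-m/p},\qquad\omega(u,r)\le|u|^{m/p-m/s}r^\alpha,\qquad\rho(u,e_n)\le2|u|^{-m/s}.$$
So $\lambda$ and $\rho$ have tails $O(t^{-p})$ and $O(t^{-s})$. Consider $x=de_n$ with $d>0$ small.

1. If $f_a(x)>0$, then $|a|^{1+\beta}<d$. Hence $f(x)\le d^{1/q}$, and the order $q$ in Theorem 4.5 cannot be increased when $s>m/\alpha$. Letting $s\downarrow m/\alpha$ gives the same conclusion at the endpoint.
2. If $s=m/\alpha$, then $|x-a|^{1+\alpha}\ge|a|^\alpha d$ gives $f(x)=e^{-1/d}$. So $M$ is not Hölder calm of any order. The little-$o$ condition therefore cannot be replaced by a big-$O$ condition, and no $s<m/\alpha$ is admissible.
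3. If $s=m/\alpha$ and $p=\infty$, then $\lambda=1$ almost everywhere near $0$, but $M$ is not calm. Since $S$ is a half-space, $\Theta\le1$. Thus the constant $1$ in Theorem 4.4 is sharp.
4. If $s=p<\infty$, the family extends continuously, with its gradients, to $a=0$, and $\omega(u,r)\le r^\alpha$ also at $u=0$. Then $M$ is L-subsmooth. Items 1 and 2 show that the orders and the threshold in Corollary 4.6(ii) and (iii) are optimal.

*Example* 4.8. Let $|\bar x|=1$, $\bar y=0$, and $0<p<\infty$. Put $M(y):=\{x:f(x)\le y\}$ for the convex function
$$f(x):=\max_{|a|=1}|a-\bar x|^{m/p}(\langle a,x\rangle-1).$$
Then $S$ is the unit ball, and $\lambda(u,u)=|u-\bar x|^{-m/p}$ has tail $O(t^{-p})$. At $x=(1+d)\bar x$, a positive term in the maximum requires $|a-\bar x|^2<2d$. Hence $f(x)\le(2d)^{m/(2p)}d$, and the order in Corollary 4.6(i) is optimal.

## 5. Application to semi-infinite inequality systems.

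Let $T$ be a compact space, and let $\psi:\mathbb R^n\times T\to\mathbb R$ be continuous together with $\nabla_x\psi$. Put
$$f(x):=\max_{t\in T}\psi(x,t),\qquad S:=\{x:f(x)\le0\},$$
and let $\bar x\in S$. For $M(y):=\{x:f(x)\le y\}$ and $\bar y=0$, formula (2.1) gives, on $\operatorname{nor}S$,
$$\lambda(u,v)=\inf\Big\{\sum_i\tau_i:\ v=\sum_i\tau_i\nabla_x\psi(u,t_i),\ \tau_i\ge0,\ \psi(u,t_i)=0\Big\},$$
where the sums are finite. Proposition 4.15 of [16] requires these multipliers to be bounded near $\bar x$. Tail bounds already give an error bound.

**THEOREM 5.1.** *Suppose that $\lambda$ has tail $O(t^{-p})$, where $0<p<\infty$. In each of the following cases there is $C>0$ such that*
$$d(x,S)\le C\,[f(x)]_+^{\,q}\quad\text{for all }x\text{ near }\bar x.$$

(i) *Each $\psi(\cdot,t)$ is convex, and $q=\frac{2p}{2p+n-1}$.*

(ii) *The gradients $\nabla_x\psi(\cdot,t)$ are $\alpha$-Hölder near $\bar x$ uniformly in $t$, $p>(n-1)/\alpha$, and $q=1-\frac{n-1}{(1+\alpha)p}$.*

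*Neither order can be increased. If $p\le(n-1)/\alpha$ in* (ii)*, there need be no Hölder error bound.*

*Proof.* In case (i), $\operatorname{Gr}(M)$ is convex. In case (ii), apply Taylor's formula to the active functions and take convex combinations. This gives
$$f(x)\ge\langle\xi,x-u\rangle-c|x-u|^{1+\alpha}$$
for $x$ and $u\in\operatorname{bd}S$ near $\bar x$ and $\xi\in\partial_cf(u)$. By (2.1), $\omega(u,r)\le cr^\alpha$ for such $u$ and small $r$. In both cases, apply Corollary 4.6 with $y=[f(x)]_+$.

The systems of Example 4.8 and of Example 4.7 with $s=p$ are of the present form, which proves the last two assertions. ∎
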